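# Truncated Incremental SVD Is Exponentially Unstable on Kernel Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated incremental SVD (TISVD) follows a growing kernel matrix, or a sketch of it, by adding each update to a summary and cutting the result back to rank $k$. One expects the truncation errors at worst to add up. We show that they can multiply, and we determine the rate. After $n$ points, the worst-case ratio of the error to the optimal rank-$r$ error is $\exp(\tilde\Theta((n-k)/(k-r+1)))$ for all $2\le r\le k$ and large $n$. The exponent is tight up to a constant when $k=O(r)$, and up to one logarithm in general. Hence a polynomial approximation factor requires an almost linear stored rank, even for matrices of numerical rank two. Exponential growth persists for Gaussian kernels, when negative eigenvalues are clipped, and under oblivious sketches of logarithmic size.

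## 1 Introduction

Online kernel methods need a small summary of a matrix that gains a row and a column with every example. FORKS [Wen et al., 2025] obtains its feature mapping from such a summary. It maintains the summary with TISVD, which applies the low-rank update of Brand [2006] and then keeps the $k$ largest singular values.

The analysis of FORKS charges each update one $(k+1)$-st eigenvalue of error. This accounting is correct when the increments are positive semidefinite, as they are for covariance matrices. The summary then stays below the true matrix, so every discarded eigenvalue is at most the true $\lambda_{k+1}$. A new row and column, however, form an *indefinite* increment. Earlier errors can then inflate the truncation threshold, which permits larger errors later.

In this paper we ask how far this feedback can go on a positive semidefinite matrix, and how much extra rank is needed to stop it. Our contributions are as follows.

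- We prove nearly matching exponential bounds on the worst-case error for every stored rank $k$ and target rank $2\le r\le k$. The output can be no better than the zero matrix on an input exponentially close to rank two.
- We identify the mechanism. A single feature direction can sustain any number of spurious *negative* eigenvalues and drive all of them to infinity.
- We show that clipping those eigenvalues, using a Gaussian kernel, and sketching at random all leave the growth exponential.

All results concern exact arithmetic. To our knowledge, no superpolynomial lower bound was known for this recursion.

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the spectral norm, and $\lambda_j,\sigma_j$ for the $j$-th largest eigenvalue and singular value. For symmetric $B$, the truncated SVD $[B]_k$ keeps the $k$ eigenvalues of largest magnitude. The letters $c,C$ denote positive absolute constants that may change between occurrences.

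### 2.1 TISVD on Kernel Sketches

Let $K_t$ be the Gram matrix of feature vectors $\phi_1,\dots,\phi_t$, which we call *points*, and let $K=K_n$. Let $S_t$ consist of the first $t$ rows $s_1,\dots,s_t$ of a sketch matrix $S\in\mathbb R^{n\times s_p}$. With $\Phi_t=S_t^\top K_tS_t$ and $M_0=\Phi_0=0$, TISVD computes
$$B_t=M_{t-1}+\Phi_t-\Phi_{t-1},\qquad M_t=[B_t]_k .$$

In a sparse Johnson–Lindenstrauss transform (SJLT), each row has one entry $\pm1/\sqrt D$ in each of $D$ blocks [Kane and Nelson, 2014]. We take positions and signs to be independent and uniform.

Except in Theorem 3, we take $S=I$. Then $B_t$ is $M_{t-1}$ bordered by the new row and column of $K_t$. Any sketch with orthonormal rows, such as an SJLT without collisions, gives the same run up to isometry.

### 2.2 The Growth Factor

A run is *tie-free* if every $B_t$ has rank at most $k$ or satisfies $\sigma_k(B_t)>\sigma_{k+1}(B_t)$. Define
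$$g(n,k,r)=\sup\frac{\|K-M_n\|}{\lambda_{r+1}(K)},$$
over all $K\succeq0$ with a tie-free run and $\lambda_{r+1}(K)>0$. The ratio is scale-invariant, so bounding the kernel by $1$ changes nothing.

We also use
$$\operatorname{miss}(K,M)=\max\{v^\top Kv:\ \|v\|=1,\ Mv=0\}.$$
Every symmetric matrix with range inside that of $M$ has error at least $\operatorname{miss}(K,M)$. This includes the matrix $V\Sigma V^\top=|M|$ used by FORKS.

## 3 The Proposed Construction

### 3.1 Construction Overview

A point is *isolated* if it is orthogonal to all others. A *pin* is an isolated point whose squared norm exceeds the magnitude of every discarded eigenvalue. It permanently occupies one of the $k$ slots. More generally, mutually orthogonal groups of points make $K_t$ block diagonal, and in a tie-free run $M_t$ has the same blocks.

We first fill the summary with pins and negative eigenvalues. We then append points from a few fixed directions, so that $\lambda_{r+1}(K_t)$ stays bounded while the negative eigenvalues grow. They grow fast enough that the positive eigenvalue created by each new point is always discarded.

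### 3.2 Appending One Point

For a unit feature vector $\phi$, call $x=(\langle\phi_i,\phi\rangle)_{i\le t}$ its *channel*. Since the feature space may be enlarged, every $x$ with $xx^\top\preceq K_t$ is a channel.

Decompose $x$ along the eigenspaces of $M_t$.

- The *active* eigenvalues $\nu_1,\dots,\nu_p$ are the distinct nonzero eigenvalues on which $x$ has a nonzero component.
- The *weights* $w_i>0$ are the squared norms of these components.
- The *hidden mass* $\rho$ is the squared norm of the component in $\ker M_t$.
- The *mass* is $\mu=\|x\|^2=\rho+\sum_iw_i$.

Note that $\operatorname{miss}(K_t,M_t)\ge\rho$. For $h>0$, put
$$F(z)=1+\frac\rho z+\sum_i\frac{w_i}{z-\nu_i},\qquad W(z)=z-hF(z).$$
The next lemma is the classical secular equation [Golub, 1973] in this notation.

**Lemma 1 (One update).** *Suppose $\rho>0$ and append $\sqrt h\,\phi$. Before truncation, the active eigenvalues are replaced by the $p+2$ zeros $\theta$ of $W$, and the other nonzero eigenpairs are unchanged. The extended channel has weight $\theta^2/(hW'(\theta))$ on $\theta$ and no hidden mass.*

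Truncation moves the weights of discarded eigenvalues into $\rho$.

Suppose the active eigenvalues are $-a_1,\dots,-a_p$ with $0<a_1<\dots<a_p$, allowing $p=0$. Since $W$ increases between its poles, its zeros are $\tau>0$, $-\zeta<0$ and $-a_1^+,\dots,-a_p^+$, where
$$\zeta<a_1<a_1^+<a_2<\dots<a_p<a_p^+. \tag{1}$$
Comparing traces and using $\tau=hF(\tau)\le h+h\mu/\tau$ gives
$$\tau-\zeta=h+\sum_i(a_i^+-a_i),\qquad \tau\le h+\sqrt{h\mu},\qquad \tau<h+\mu. \tag{2}$$
If $\mu=0$, the only new eigenvalue is $h$.

### 3.3 Sustaining Negative Eigenvalues

For $p=1$, describe the channel by its *state* $(a,w,\mu)$. Let $T_\gamma$ append a point with $h=\gamma$, discard $\tau$ and $-\zeta$, and divide the new state by $1+\gamma$.

**Lemma 2 (A trapping region).** *There are $\gamma\in(0,1)$ and a closed ellipsoid $\mathcal E$, centered at $\xi^*=(\frac12,\frac14,1)$ and within distance $\frac1{100}$ of it, such that $T_\gamma(\mathcal E)\subset\operatorname{int}\mathcal E$ and $\tau<a/100$ on $\mathcal E$. In particular, $T_\gamma$ has a fixed point $\xi^\circ\in\mathcal E$.*

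Thus a direction of mass $\mu$ can be represented forever by an eigenvalue close to $-\mu/2$.

For general $p$, a *greedy step* chooses $h=\tau/F(\tau)$ with $\tau=a_1/2$, and discards $\tau$ and $-\zeta$. The next lemma is the main technical result.

**Lemma 3 (Growth).** *Suppose the active eigenvalues are $-a_1,\dots,-a_p$ with $p\geq1$, and $a_1=1$. Suppose that for some $\Theta\ge2$ we have $\mu+\sum_ia_i\le\Theta$, and that $\rho$, all $w_i$ and all $a_{i+1}-a_i$ are at least $1/\Theta$. Under repeated greedy steps, $a_1$ lies in each interval $[2^\ell,2^{\ell+1})$ at no more than $Cp\log\Theta$ times. After every step, $\rho\ge a_1/6$.*

### 3.4 Reaching a Negative Summary

It remains to produce such a state from a positive semidefinite input.

**Lemma 4 (Seed).** *Let $1\le q<k$, let $A_1,\dots,A_q\in[1,1+\gamma)$ be distinct, and let $H\ge1$. There is a tie-free stream of $k+O(q\log 2q)$ points with the following properties.*

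1. *It contains $k-q$ pins of squared norm $H$. The Gram matrix of the other points has norm $O(1)$ and does not depend on $H$.*
2. *Apart from the pins, the nonzero eigenvalues of the final summary are $-A_1,\dots,-A_q$.*
3. *Each $-A_i$ lies in its own block and is the only active eigenvalue of a channel in that block. The state of this channel is proportional to $\xi^\circ$, and the directions of these channels are orthonormal.*

Appendix B proves the four lemmas.

## 4 Error Analysis

Write $m=k-r+1$ and $N=n-k$.

**Theorem 1 (Growth factor of TISVD).** *Let $2\le r\le k$ and $N\ge Cm\log 2m$. Then*
$$\exp\!\Big(\frac{cN}{m\log(2+m/r)}\Big)\ \le\ g(n,k,r)\ \le\ \frac m2\exp\!\Big(\frac{2N}m\Big).$$
*The upper bound holds for all $N\ge0$. The matrix giving the lower bound satisfies the same bound for $\operatorname{miss}(K,M_n)/\lambda_{r+1}(K)$, and it also satisfies $\|K-M_n\|\ge\|K\|$.*

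*Proof sketch.* The truncation threshold is at most $\lambda_{r+1}(K)$ plus $1/m$ times the nuclear norm of the current error. This gives the upper bound. For the lower bound, we divide the eigenvalues of Lemma 4 among $\min(m,r-1)$ channels and apply Lemma 3 to each. Appendix C.1 gives the details. ∎

**Remark 1 (Necessary rank).** Fix $r\ge2$. A guarantee $\|K-M_n\|\le n^{O(1)}\lambda_{r+1}(K)$ requires $k=\Omega(n/\log^2n)$, and $k=r+\lceil n/\log n\rceil$ suffices.

**Remark 2 (Polynomial decay).** Wen et al. [2025, Appendix C.1] charge $(k+1)^{-\beta}$ per update when the eigenvalues decay at rate $\beta>1$. This does not bound the error of $M_n$. Take $r=2$ and $N=\lceil k\log^3k\rceil$, and scale so that $\|K\|=2^{-\beta}$. Since $\operatorname{miss}(K,M_n)\le\|K\|$, we get $\lambda_3(K)\le e^{-c\log^2k}$. For large $k$, therefore, $\lambda_i(K)\le i^{-\beta}$ for all $i$. The error is at least $2^{-\beta}$, whereas $n(k+1)^{-\beta}\to0$.

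**Corollary 1 (Gaussian kernel).** *For $r\ge3$, the lower bound on $g(n,k,r)$ holds already for the kernel $\exp(-\|x-y\|^2/2)$, with the input dimension unrestricted.*

An obvious repair is to keep the $k$ largest *positive* eigenvalues at each step. A different construction defeats it.

**Theorem 2 (Clipping).** *Let $2\le r\le k$ and $N\ge Cm^8$. For the clipped recursion, some $K\succeq0$ satisfies $\operatorname{miss}(K,M_n)\ge e^{cN/m^8}\lambda_{r+1}(K)>0$.*

Finally, the instability survives a sketch that compresses heavily and is unknown to the adversary.

**Theorem 3 (Oblivious sketches).** *Let $k\ge2$ and $N\ge C$. Let $S$ be an SJLT with $s_p\ge D\ge Ck\log n$. There is a fixed $K\succeq0$ with $\lambda_{k+1}(K)\le3$ such that, with probability at least $1-1/n$,*
$$\lambda_{k+1}(\Phi_n)\le3\qquad\text{and}\qquad\operatorname{miss}(\Phi_n,M_n)\ge e^{cN}.$$

## 5 A Worked Example

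For $k=r=2$, exponential growth can be checked by hand. Begin with two isolated points of squared norms $3$ and $2$. Rounds $j=0,1,\dots$ then alternate between two further orthogonal directions.

Measure round $j$ in units of $2^j$. At its start, the summary holds eigenvalues of magnitudes $3$ and $2$, and the current direction is entirely hidden.

1. Append points of squared norm $1/4$ until the current direction has mass $12$. The roots of $z^2-z/4-\mu/4$ have magnitude below $2$, so all are discarded.
2. Append one point of squared norm $2$. The roots of $z^2-2z-24$ are $6$ and $-4$, and they evict both old eigenvalues.

The direction ends with mass $14$, which is $3.5$ in the units of its next round. So the first two rounds use $49$ points each, and later rounds use $35$.

After round $j\ge1$ we have $n=35j+65$ and $\lambda_3(K)=3$, and a direction of mass $7\cdot2^j$ is missing from the summary. At $n=1115$, the error exceeds $2\times10^9$ times the optimum.

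## 6 Conclusion

On kernel matrices, the truncation errors of TISVD can compound exponentially, and storing $m$ extra directions only divides the exponent by about $m$. We leave open the logarithmic gap for $k\gg r$, the case $r=1$, and the exact exponent under clipping. Our results concern worst-case decomposition error. They do not imply failure on typical data, and they are not regret lower bounds.

## A Related Work

**Row-and-column updates.** Tracking the dominant eigenspace of a growing kernel matrix was studied by Hoegaerts et al. [2007] and Mastronardi et al. [2010]. Mastronardi and Van Dooren [2012] treat bordering followed by rank reduction for indefinite matrices, which is the closest antecedent of the unsketched recursion. Dhanjal et al. [2013] keep the largest eigenvalues and give perturbation bounds for an update. Our question concerns the whole stream and measures the error against the spectrum of the input.

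**Column updates.** Suppose columns are appended to a data matrix and truncation uses a fixed tolerance. Fareed and Singler [2018] bound the error by $O(n)$ tolerances, and Zhang [2026] sharpens this to $\sqrt n$. Ghashami et al. [2014] observed that fixed-rank incremental SVD can lose a direction that arrives in small pieces. We borrow this way of hiding mass. In the column setting it costs at most a linear factor, because the covariance increments are positive semidefinite.

**Alternatives and tools.** Linear sketches that truncate only at query time [Tropp et al., 2017] have no error feedback. The potential in Appendix B.3 is a localized version of the dual weights $1/(w_iP'(a_i)^2)$ of a Jacobi matrix [de Boor and Saff, 1986].

## B Omitted Details for Section 3

### B.1 Proof of Lemma 1

Let $e$ be the new coordinate vector and $B$ the bordered matrix. The $p+1$ nonzero spectral components of $x$, together with $e$, span an invariant subspace of $B$. On its complement, $B$ agrees with $M_t$. On the subspace, $B$ is an arrowhead matrix, and a Schur complement gives $e^\top(z-B)^{-1}e=1/W(z)$.

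The eigenvalues there are thus the $p+2$ simple zeros of $W$, with unit eigenvectors satisfying $\langle v_\theta,e\rangle^2=1/W'(\theta)$. The extended channel is $(x,\sqrt h)=Be/\sqrt h$, which gives the weights. ∎

### B.2 Proof of Lemma 2

Put $A=a^++h-h\rho/a^+$. Lemma 1 gives
$$a^+=a+\frac{hw}A,\qquad w^+=\frac{(a^+)^2}{h+h^2\rho/(a^+)^2+A^2/w}.$$
By the implicit function theorem, these are smooth near $(\xi^*,h=0)$. Expanding, with $\rho=\mu-w$, gives $T_\gamma=\mathrm{id}+\gamma v+O(\gamma^2)$, where
$$v(a,w,\mu)=\Big(\frac wa-a,\ \ w\Big[\frac{2\mu-3w}{a^2}-\frac2a-1\Big],\ \ 1-\mu\Big).$$
We have $v(\xi^*)=0$, and the Jacobian there is
$$\begin{pmatrix}-2&2&0\\-3&-3&2\\0&0&-1\end{pmatrix}.$$
Along the linearized flow, $|y|_*^2=3y_1^2+2y_2^2+y_3^2$ has derivative $-12y_1^2-12y_2^2+8y_2y_3-2y_3^2$, which is negative definite. Hence, on a sufficiently small $|\cdot|_*$-ball $\mathcal E$ about $\xi^*$,
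$$|T_\gamma\xi-\xi^*|_*\le(1-c\gamma)|\xi-\xi^*|_*+C\gamma^2.$$
For small $\gamma$ this gives the inclusion, and (2) gives $\tau<a/100$. Brouwer's theorem gives $\xi^\circ$. ∎

For later use, every state in $\mathcal E$ has $0.4\le w/a\le0.6$ and $1\le\rho/a\le2$.

### B.3 Proof of Lemma 3

A superscript $+$ denotes the value after a step.

**Step 1: one-step identities.** Put $P(a)=\prod_i(a-a_i)$ and $P_+(a)=\prod_i(a-a_i^+)$, and let
$$\omega(a)=\Big(1+\frac\tau a\Big)\Big(1-\frac\zeta a\Big),\qquad Q=\prod_i\frac{a_i^+}{a_i},\qquad\delta=1-\frac\zeta\tau\in(0,1).$$
Factor
$$W(z)=\frac{(z-\tau)(z+\zeta)}z\prod_i\frac{z+a_i^+}{z+a_i}.$$
The residues of $W$ give the old weights, and Lemma 1 gives the new ones:
$$hw_i=a_i\,\omega(a_i)\left|\frac{P_+(a_i)}{P'(a_i)}\right|,\qquad hw_i^+=\frac{a_i^+}{\omega(a_i^+)}\left|\frac{P(a_i^+)}{P_+'(a_i^+)}\right|. \tag{3}$$
In the same way, $h\rho=\tau\zeta Q$ and
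$$h\rho^+=\frac{\tau^3}{\tau+\zeta}\prod_i\frac{a_i+\tau}{a_i^++\tau}+\frac{\zeta^3}{\tau+\zeta}\prod_i\frac{a_i-\zeta}{a_i^+-\zeta}.$$
Since $\zeta\le a_i/2$, we have $(a_i^+-\zeta)/(a_i-\zeta)\le2a_i^+/a_i-1\le(a_i^+/a_i)^2$. Both products are therefore at least $Q^{-2}$, so $\rho^+/\rho\ge Q^{-3}(\tau^2-\tau\zeta+\zeta^2)/(\tau\zeta)$. Thus $\Psi=\rho\prod_ia_i^3$ satisfies
$$\Psi^+\ge(1+\delta^2)\Psi. \tag{4}$$

Also $W'(\tau)\le1+h(F(\tau)-1)/\tau<2$, so $\rho^+\ge\tau^2/(2h)\ge a_1/4$. By (2), $a_1^+\le3a_1/2$. This proves $\rho^+\ge a_1^+/6$.

**Step 2: the first slow epoch.** Call the times with $a_1\in[2^\ell,2^{\ell+1})$ an *epoch*. Suppose some epoch contains more than $J$ times, where $J\ge1$. Take the first such epoch, and let $T$ be its $(J+1)$-st time. Put $\Lambda=\Theta+2J$, and note that $p\le\Theta$. We shall show that $J\le Cp\log\Lambda$.

By (2), each step increases $\mu+\sum_ia_i$ by $\tau-\zeta\le a_1/2$. Summing over epochs gives $\sum_{t'<t}a_1(t')\le4Ja_1(t)$ for $t\le T$. Hence
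$$\mu+\sum_ia_i\le\Lambda a_1\qquad\text{at all times }t\le T. \tag{5}$$

Rescale so that the chosen epoch is $a_1\in[1,2)$. By (5), a time $t\le T$ with $a_p\ge1/4$ has $a_1\ge1/(4\Lambda)$, so it belongs to one of $O(\log\Lambda)$ epochs. Thus at most $\Lambda^C$ of the numbers $a_i(t)$, $t\le T$, exceed $1/4$. We can therefore choose $z_1\in[\frac12,1]$ and $z_2\in[2,3]$ at distance at least $\varepsilon=\Lambda^{-C}$ from every $a_i(t)$ with $t\le T$.

Call $(z_1,z_2)$ the *window*. Let $t_1$ be the earliest time such that the window contains some $a_i$ at every time in $[t_1,T]$. This interval includes the last $J$ steps before $T$.

At $t_1$ we have $a_1\ge1/(2\Lambda)$ and $\rho\ge a_1/(6\Theta)$, so $\Psi(t_1)\ge\Lambda^{-Cp}$. By (5), $\Psi(T)\le\Lambda^{Cp}$. Now (4) yields
$$\sum_{t_1\le t<T}\delta_t^2\le Cp\log\Lambda. \tag{6}$$

**Step 3: a potential for the window.** Factor $P=fo$ into monic polynomials, where $f$ has the roots inside the window. Factor $P_+=f_+o_+$ likewise. Define
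$$I=\sum_{f(a_i)=0}\frac{a_i}{w_if'(a_i)^2},\qquad\Gamma(a)=\omega(a)\left|\frac{o_+(a)}{o(a)}\right|.$$
For roots inside the window, (3) becomes
$$\frac h{|f'(a_i)f_+(a_i)|}=\Gamma(a_i)\frac{a_i}{w_if'(a_i)^2},\qquad\frac{a_i^+}{w_i^+f_+'(a_i^+)^2}=\frac{h\,\Gamma(a_i^+)}{|f(a_i^+)f_+'(a_i^+)|}. \tag{7}$$

Suppose the window is occupied before and after the step. Then $\deg(ff_+)\ge2$, so the residues of $1/(ff_+)$ sum to zero. By (1), the roots of $f$ and $f_+$ alternate. The residues at roots of $f$ therefore have one sign, and those at roots of $f_+$ have the other. Hence
$$\sum_{f(a)=0}\frac1{|f'(a)f_+(a)|}=\sum_{f_+(a)=0}\frac1{|f(a)f_+'(a)|}.$$
Together with (7), this gives
$$I^+\le\bar\Gamma^{\,2}I,\qquad\text{where }\bar\Gamma=\max\{\Gamma(a):f(a)f_+(a)=0\}. \tag{8}$$

**Step 4: bounding $\Gamma$.** For $a$ in the window, index $j$ contributes at most the following to $|o_+(a)/o(a)|$.

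| Move of $a_j$ relative to the window | Bound |
|---|---|
| below to below, or inside to inside | $1$ |
| below to inside | $1/\varepsilon$ |
| inside to above | $2\Lambda$ |
| above to above | $(a_j^+-z_2)/(a_j-z_2)$ |

By (1), no root jumps across the window if it is occupied before or after the step. Each $a_j$ increases, so it enters and leaves at most once. The last row telescopes to at most $2\Lambda/\varepsilon$. The product of these bounds over all indices and all steps in $[t_1,T]$ is therefore at most $\Lambda^{Cp}$.

At a root $a$ of $ff_+$, put $y=\tau/a\in[a_1/6,1/2]$. Then
$$\omega(a)=1+\delta y(1+y)-y^2\le1+2\delta^2-\frac{y^2}2\le\exp\Big(2\delta^2-\frac{a_1^2}{72}\Big).$$
During the last $J$ steps, $a_1\ge1$. Combining these estimates with (6) and (8) gives
$$I(T)\le\Lambda^{Cp}e^{-J/36}I(t_1).$$

**Step 5: the endpoints.** If $t_1=0$, the hypotheses on the weights and gaps give $I(t_1)\le\Lambda^{Cp}$. Otherwise the window was empty at time $t_1-1$, so by (1) it contains exactly one root $a$ at $t_1$. Then (7) and the table give $I(t_1)=h\Gamma(a)\le\Lambda^{Cp}$.

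At time $T$, all weights are at most $2\Lambda$ and the window has length below $3$. Hence $I(T)\ge\Lambda^{-Cp}$.

It follows that $J\le Cp\log(\Theta+2J)$. Since $p\le\Theta$, this fails for $J=\lceil C'p\log\Theta\rceil$ when $C'$ is a sufficiently large absolute constant. ∎

### B.4 Proof of Lemma 4

Call a retained positive eigenvalue a *filler* if it is not a pin. We work in $R=\lceil\log_2(q+1)\rceil$ rounds, at levels $L=8^{-R},\dots,8^{-1}$. At the start of a round all $k$ slots are full, the fillers are distinct numbers in $[L/2,L)$, and the negative eigenvalues have magnitudes in $[L,2L)$. We initialize with $k-q-1$ pins and $q+1$ isolated points as fillers.

**Trading two fillers for a filler and a negative eigenvalue.** Take an unused target $A_i$ and choose $a\in[L,2L)$ of the form $A_i(1+\gamma)^{-j}$ with $j$ an integer. Let $e_1,e_2,e_3$ be fresh orthonormal directions.

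Append $800$ points along $e_1$ and $1200$ along $e_2$, each of squared norm $a/200$. By (2), all new eigenvalues have magnitude below $0.18a<L/2$, so all are discarded. The two channels are $2\sqrt a\,v_1$ and $\sqrt{6a}\,v_2$, with $v_1,v_2$ orthonormal.

Next append $\sqrt a(e_1+\sqrt2e_3)$. On the plane spanned by $v_1$ and the new coordinate, the bordered summary and the kernel matrix are, respectively,
$$a\begin{pmatrix}0&2\\2&3\end{pmatrix}\qquad\text{and}\qquad a\begin{pmatrix}4&2\\2&3\end{pmatrix}\succeq aI.$$
The first has eigenvalues $4a$ and $-a$, which evict two old fillers.

Let $u$ be the unit eigenvector for $-a$. Choose $w,\rho$ so that $(a,w,w+\rho)$ is proportional to $\xi^\circ$, and set $x=\sqrt w\,u+\sqrt\rho\,v_2$. Since $w/a+\rho/(6a)\le1$,
$$xx^\top\preceq a\,uu^\top+6a\,v_2v_2^\top\preceq K_t.$$
So $x$ is a channel, and its direction can be taken orthogonal to those of all other blocks. Its only active eigenvalue is $-a$.

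**Completing the round.** Make this trade while two old fillers remain. The new fillers $4a\in[4L,8L)$ are distinct, because no ratio of distinct targets is an integer power of $1+\gamma$. If one old filler remains, evict it with an isolated point of a new squared norm in $[4L,8L)$.

Now advance each negative eigenvalue by the suitably scaled step of Lemma 2, until its magnitude first reaches or exceeds $8L$. Each step multiplies its state by exactly $1+\gamma$. The other two roots have magnitude below $8L/100$ and are discarded. This takes $O(1)$ steps per eigenvalue and restores the invariant at level $8L$.

Each round uses $O(q)$ points and halves the number of fillers, rounding up. After the last round, the negative eigenvalues are exactly $-A_1,\dots,-A_q$, and one filler below $1$ remains. The last pin evicts it. Every block other than a pin has trace $O(1)$, which gives the norm bound. ∎

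## C Omitted Proofs for Section 4

### C.1 Proof of Theorem 1

**Upper bound.** Let $E_t=K_t-M_t$, padded with zeros as needed, and let $\lambda=\lambda_{r+1}(K)$. Then $B_t=K_t-E_{t-1}$. The increment $E_t-E_{t-1}=B_t-M_t$ has rank at most two. By Weyl's inequality and interlacing, its norm is
$$\sigma_{k+1}(B_t)\le\lambda+\sigma_m(E_{t-1})\le\lambda+\|E_{t-1}\|_*/m,$$
where $\|\cdot\|_*$ is the nuclear norm. Thus $\lambda+\|E_t\|_*/m$ grows by a factor of at most $1+2/m$ per step. Since $E_k=0$,
$$\|E_n\|\le\lambda\sum_{j<N}(1+2/m)^j\le\tfrac m2e^{2N/m}\lambda.$$

**Lower bound.** Let $b=\min(m,r-1)$ and $q=m-1+b$. Then $q<2m$ and $k-q=r-b\ge1$. Split $\{1,\dots,q\}$ into $b$ nonempty groups of size at most $\lceil q/b\rceil\le3m/b$. Apply Lemma 4 with distinct targets that are at least $\gamma/(2p)$ apart within each group of size $p$.

For each group, add its $p$ channel directions and divide by $\sqrt p$. The resulting channel has $p$ negative active eigenvalues, weights of order $1/p$, and hidden mass between $1$ and $4$. After normalizing $a_1$, Lemma 3 applies with $\Theta=Cp$.

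For the rest of the stream, make a greedy step in a channel whose $a_1$ is smallest. Both $\tau$ and $\zeta$ are then strictly smaller than every other nonzero eigenvalue in magnitude, so TISVD discards exactly these two. There are at least $N/2$ such steps.

Let $a_*$ be the smallest final value of $a_1$. Every step was made in a channel with $a_1\le a_*$. Since $m/b\le\max(1,2m/r)$, Lemma 3 gives
$$\frac N2\le(1+\log_2a_*)\sum_{\text{groups}}Cp\log(Cp)\le Cm\log(2+m/r)\,(1+\log_2a_*).$$
Moreover, $\operatorname{miss}(K,M_n)\ge a_*/6$.

The pins and all points after the seed lie in a subspace of dimension $(r-b)+b=r$. Hence $\lambda_{r+1}(K)$ is at most the norm of the Gram matrix of the other points, which is $O(1)$. It is positive, because otherwise the upper bound would give $M_n=K$. The lower bound follows, with constant factors absorbed by the assumption on $N$.

Finally, let $K'$ be the Gram matrix of all points except the pins, and choose $H=\|K'\|\ge1$. This choice is valid because (2) gives $\tau<h+\mu\le\|K'\|$ at every greedy step. The corresponding block of $M_n$ is negative semidefinite, so $\|K-M_n\|\ge\|K'\|=\|K\|$. ∎

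### C.2 Proof of Theorem 2

Use $r-2$ pins, which leaves $\ell=m+1$ slots. Fill these with isolated points of distinct squared norms in $\mathcal I=[1/(16\ell^3),1/(4\ell)]$.

Rounds alternate between two further orthogonal directions, and the unit of measurement grows by $8\ell^2$ after each round. At the start of a round, the $\ell$ slots hold distinct values in $\mathcal I$, and the current direction is entirely hidden with mass at most $6\ell$.

First raise this mass to $6\ell$ using $O(\ell^8)$ points of squared norm at most $10^{-4}\ell^{-7}$. By (2), every new eigenvalue is discarded.

Then make $\ell$ further steps. Suppose that $j<\ell$ positive eigenvalues $\nu_i$ are active, with sum at most $2j$. Then
$$F(-1)\le1-\mu/(2\ell)\le-2.$$
Choose $h=-1/F(-1)\le1/2$. The zeros of $W$ are $-1$ and $j+1$ positive numbers $\nu_i^+$, whose sum is $\sum_i\nu_i+h+1\le2(j+1)$.

To bound these from below, let $f_0=1-\sum_iw_i/\nu_i$. The logarithmic derivative of $zW(z)$ at $0$ gives
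$$\sum_i\frac1{\nu_i^+}=\sum_i\frac1{\nu_i}+1-\frac{f_0}\rho.$$
At the first step, $f_0=1$. The extended channel $x^+=Be/\sqrt h$ satisfies $(x^+)^\top B^\dagger x^+=1$, so discarding the root $-1$ leaves $f_0^+=-\rho^+$. Thus the sum of reciprocals grows by at most $2$ per step.

All positive roots therefore lie in $[1/(2\ell),2\ell]$, and each step evicts one old eigenvalue. After $\ell$ steps, the other direction is entirely hidden and the current one has mass at most $7\ell$. Dividing by $8\ell^2$ restores the invariant.

After $R\ge2$ rounds, a mass of at least $6\ell(8\ell^2)^{R-2}$ is hidden, while $0<\lambda_{r+1}(K)\le1$. Each round uses $O(m^8)$ points. Pad the stream with zero vectors to length $n$. ∎

### C.3 Removing Large Directions

The last two proofs use a standard limit.

**Lemma 5.** *Let $B=VV^\top+Y+o(1)$ be a family of symmetric matrices of fixed size, with $Y$ fixed. Suppose that $V$ has $j<k$ columns, that $\sigma_j(V)\to\infty$, and that the projector onto $\operatorname{range}(V)^\perp$ tends to $\Pi$. Then $j$ eigenvalues of $B$ tend to $+\infty$, their invariant subspace tends to $\ker\Pi$, and the rest of the spectral decomposition of $B$ sums to $\Pi Y\Pi+o(1)$. In particular, if $[\Pi Y\Pi]_{k-j}$ is tie-free, then*
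$$B-[B]_k\to\Pi Y\Pi-[\Pi Y\Pi]_{k-j}.$$

*Proof.* The perturbation of $VV^\top$ is bounded and its spectral gap diverges. This gives the first two claims. If $\tilde\Pi$ is the spectral projector for the remaining eigenvalues, then $\tilde\Pi\to\Pi$ and $B\tilde\Pi$ is bounded. Hence $VV^\top\tilde\Pi$ is bounded, so $V^\top\tilde\Pi\to0$. Therefore $\tilde\Pi B\tilde\Pi\to\Pi Y\Pi$. ∎

### C.4 Proof of Corollary 1

Take the matrix $K=XX^\top$ of Theorem 1 with parameters $(n-1,k-1,r-1)$. This leaves $m$ and $N$ unchanged. Let $G_t$ be the $t\times(t-1)$ Helmert matrix, whose orthonormal columns are
$$(\underbrace{1,\dots,1}_{j},-j,0,\dots,0)^\top/\sqrt{j(j+1)},\qquad j<t.$$
Let $y_i$ be the rows of $G_nX$, and use the inputs $\sqrt\eta\,y_i$. Their Gaussian kernel matrices satisfy
$$\eta^{-1}K_t^\eta=vv^\top+(\langle y_i,y_j\rangle)_{i,j\le t}+o(1),\qquad v_i=\eta^{-1/2}e^{-\eta\|y_i\|^2/2},$$
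as $\eta\to0$. The limiting projector $\Pi$ is the centering projector. It turns the middle term into $G_tK_{t-1}G_t^\top$, because the columns of $G_n$ with index at least $t$ are constant on the first $t$ rows.

By Lemma 5 and induction on $t$, the error of the rank-$k$ run satisfies $\eta^{-1}E_t^\eta\to G_tE_{t-1}G_t^\top$. Also $\eta^{-1}\lambda_{r+1}(K_n^\eta)\to\lambda_r(K)$. The error ratios therefore converge, and a small $\eta$ gives the claim after adjusting $c$. ∎

### C.5 Proof of Theorem 3

**The stream.** Let $e_0,e_1,e_2$ be orthonormal. Append the following points in order:

1. $k-2$ isolated points of squared norm $H$.
2. Two isolated points of squared norms $1/4$ and $1/5$.
3. $100$ copies of $e_1/10$ and $150$ copies of $e_2/10$.
4. The point $\sqrt H\chi$, where $\chi=(e_0+e_1)/\sqrt2$.
5. Points of squared norm $\gamma(1+\gamma)^j$, for $j=0,1,\dots$, along $\phi=(e_1-e_0)/2+e_2/\sqrt2$.

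Note that $\phi$ is a unit vector orthogonal to $\chi$.

**The limiting run.** Fix $S$ and let $H\to\infty$. By Lemma 5, parts 2 and 3 act as rank-two TISVD, with their sketch rows projected off the rows of part 1.

Let $y$ be the image under $S_t^\top$ of the channel of $\chi$ just before part 4, and let $s$ be the next row. Part 4 adds $(\sqrt Hs+y)(\sqrt Hs+y)^\top-yy^\top$. In the limit, it subtracts $yy^\top$, projects off $s$ as well, and truncates to rank one. Part 5 then acts as rank-one TISVD with projected rows. This description is valid whenever the rows of parts 1 and 4 are independent and the limiting run is tie-free. We verify both conditions below.

First suppose the rows are orthonormal. By (2), the eigenvalues created in part 3 have magnitude below $0.14$ and are discarded. Part 4 creates the eigenvalue $-1/2$, which evicts $1/4$ and $1/5$. The channel of $\phi$ has weight $1/4$ on it and hidden mass $3/4$. Its state is thus $\xi^*$, and part 5 iterates $T_\gamma$.

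**Nearly orthogonal rows.** During parts 1–4, let $\mathcal L_t$ be the span of the rows before $s_t$. During part 5, let $\mathcal L_t$ be spanned by the rows of parts 1 and 4, the current eigenvector of the limiting run, and the current projected sketch of the channel of $\phi$. In both cases, $\mathcal L_t$ depends only on earlier rows and has dimension at most $d=k+251$.

Suppose each $s_t$ has a projection of norm at most $\eta$ onto $\mathcal L_t$. Then the rows of parts 1–4 are independent, and the $253$ projected rows of parts 2–4 have Gram matrix $I+O(\eta)$. For a small absolute $\eta$, continuity shows that these steps are tie-free and end in $\mathcal E$.

In part 5, the next normalized state depends continuously on the Gram matrix of three vectors: the eigenvector, the normalized channel, and the new projected row. When the row is orthogonal to $\mathcal L_t$, this map is $T_\gamma$. The compact set $T_\gamma(\mathcal E)$ lies in $\operatorname{int}\mathcal E$, and the truncation gap is uniform on $\mathcal E$. So for a small absolute $\eta$, the state stays in $\mathcal E$ throughout.

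The final hidden mass is then at least $0.7(1+\gamma)^{N-251}$. There are finitely many possible $S$, so Lemma 5 gives a single finite $H$ for which $\operatorname{miss}(\Phi_n,M_n)\ge e^{cN}$ for every such $S$.

Outside parts 2 and 3, all points lie in a $k$-dimensional subspace. The Gram matrix of parts 2 and 3 has norm $3/2$, and their sketch rows are nearly orthonormal. This bounds both $\lambda_{k+1}(K)$ and $\lambda_{k+1}(\Phi_n)$ by $3$.

**Probability.** Condition on the earlier rows and on the support of $s_t$. For a unit vector $v$, Hoeffding's inequality gives $\Pr(|\langle s_t,v\rangle|>u)\le2e^{-Du^2/2}$. Apply this to an orthonormal basis of $\mathcal L_t$. The probability that the projection condition first fails at time $t$ is at most $2d\,e^{-D\eta^2/(2d)}\le n^{-2}$. A union bound completes the proof. ∎
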